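# A Short Proof of the Sharp Matrix Hoeffding and Bernstein Bounds for Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Song'26 [Son26] proved a matrix Hoeffding bound for Markov chains with prefactor $d$ and the optimal exponent. The proof combines the multivariate trace inequality of [SBT17] with a product estimate of [NSW24], whose proof was later shortened by Kachaiev'26 [Kac26]. We give a short, self-contained proof of the full theorem that invokes neither result. Hadamard's three-lines theorem, applied to one scalar function, replaces the trace inequality, and two inner products with an eigenvalue equation give the sharp constant. The same method proves Song's Bernstein bound with a smaller variance proxy.

## 1 Introduction

Hoeffding's inequality [Hoe63] gives Gaussian tails for sums of independent bounded random variables. Its constant comes from one fact: a distribution on $[a,b]$ has variance at most $(b-a)^2/4$. Ahlswede and Winter [AW02] and Tropp [Tro12] extended such bounds to independent random matrices, using the Golden–Thompson inequality and Lieb's concavity theorem, respectively.

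For scalar functions of a Markov chain, Gillman [Gil98] proved a tail bound in terms of the spectral gap. León and Perron [LP04] found the optimal dependence on the gap for finite reversible chains. Miasojedow [Mia14] and Fan, Jiang, and Sun [FJS21] extended it to general chains.

Garg, Lee, Song, and Srivastava [GLSS18] proved a matrix Chernoff bound for expander walks, building on the multivariate Golden–Thompson inequality of Sutter, Berta, and Tomamichel [SBT17]. Neeman, Shi, and Ward [NSW24] treated general chains and time-dependent observables. Song [Son26] obtained the sharp constant by inserting their estimate for products of matrix exponentials into the inequality of [SBT17]. Kachaiev [Kac26] then gave a direct proof of that product estimate. The combination of [SBT17], [Son26, Lemma 3.1], and [Kac26, Section 3] is the simplest earlier proof of the sharp bound that we know.

### 1.1 Our Results

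Our main contribution is a simpler proof of the following theorem, which is [Son26, Theorems 1.1 and 4.1]. The state space is arbitrary, the chain need not be reversible, and the matrices may be complex. In exponents, $0/0$ means $0$, and $a/0$ means $+\infty$ when $a>0$.

**Theorem 1.1** (Hoeffding bound, informal version of Theorem 4.1)**.** *Consider a stationary Markov chain $s_1,\dots,s_n$ with $L^2$ contraction $\lambda<1$, and put $\alpha:=(1+\lambda)/(1-\lambda)$. If the $d\times d$ Hermitian observables $F_j$ have mean zero and $a_jI\preceq F_j\preceq b_jI$, then for all $t\ge0$,*

$$\Pr\Big[\lambda_{\max}\Big(\sum_{j=1}^nF_j(s_j)\Big)\ge t\Big]\le d\exp\Big(-\frac{2t^2}{\alpha\sum_{j=1}^n(b_j-a_j)^2}\Big).$$

The exponent is optimal already for $d=1$ [Son26, Proposition 4.4]. Our method also gives a variance-sensitive bound.

**Theorem 1.2** (Bernstein bound, informal version of Theorem 5.1)**.** *For the same chain, let the $F_j$ have mean zero and $\|F_j\|\le\mathcal M$. Put $v:=\|\sum_j\mathbb E[F_j^2]\|$ and $\beta:=(1+4\lambda+\lambda^2)/(3(1-\lambda^2))$. Then for all $t\ge0$,*

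$$\Pr\Big[\lambda_{\max}\Big(\sum_{j=1}^nF_j(s_j)\Big)\ge t\Big]\le d\exp\Big(-\frac{t^2/2}{\alpha v+\beta\mathcal Mt}\Big).$$

This implies both Theorem 1.2 and Theorem 1.3 of [Son26]; see Remark 5.2.

**Remark 1.3** (Comparison with [Son26] and [Kac26])**.** The earlier proof of Theorem 1.1 has three stages. We simplify the first and third, and keep the short middle stage.

1. *From the exponential of a sum to a product.* The earlier proof applies [SBT17, Corollary 3.3] to each trajectory and then averages. That inequality rests on Hirschman's refinement of the three-lines theorem, Stein interpolation for Schatten norms, and the Lie–Trotter formula. The refinement is needed there because a supremum over phases, taken for each trajectory, cannot be moved outside the expectation. We put the expectation inside the analytic function. The ordinary three-lines theorem and one derivative then suffice (Lemma 3.1).

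2. *From the product to one-step operator norms.* We use the factorization of the Markov operator from [Kac26] (Lemma 3.2).

3. *The one-step norm.* In [NSW24] this is bounded through an asymptotic moment generating function and a comparison with a two-state chain. In [Kac26] it is bounded through a Schur-complement resolvent criterion, a convexity reduction to the endpoints, a quadratic inequality, weighted AM–GM, and Hoeffding's lemma for an auxiliary Bernoulli variable. We replace these steps by the identity $\psi'(0)=\lambda\psi'(1)$ for a log-Laplace transform $\psi$. The constant then follows from the variance bound $\psi''\le(b-a)^2/4$, as in the independent scalar case (Lemma 4.2).

**Remark 1.4** (Sources of the ideas)**.** The statement of Lemma 3.1 follows from [SBT17], as in [Son26, Lemma 3.1]. Our proof is a stripped-down form of the argument of [SBT17], from which we take the analytic product and the use of its unitarity on the imaginary axis. The operator $Q^2$ below is due to [LP04]. The reduction to one-step norms goes back to [Mia14, FJS21], and its matrix form to [GLSS18, NSW24]. In Lemma 4.2, Eq. (5) is [Kac26, Proposition 4], and the scalar version of the eigenvector appears in [Mia14, Kac26]. We have not seen the use of Eq. (7) elsewhere.

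In Section 5, the function $h$ is from [NSW24], and the statement of Lemma 5.4 is [Son26, Eq. (10)]. Splitting a vector into constant and mean-zero parts is standard [Hea08], as is subtracting a deterministic matrix in the exponent [Oli10, Tro12].

**Roadmap.** Section 2 fixes notation and states the textbook facts we use. Section 3 bounds the trace moment generating function (trace-MGF) by a product of one-step norms. Section 4 bounds these norms and completes the proof of Theorem 1.1. Section 5, which is not needed for Theorem 1.1, proves Theorem 1.2.

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. In products, indices increase from left to right. All functions are measurable.

**Definition 2.1** (Setup)**.** *The Markov kernel $P$ on $\mathcal X$ has stationary distribution $\mu$ and satisfies $\|P-\Pi\|_{L^2(\mu)\to L^2(\mu)}\le\lambda<1$, where $\Pi f:=\mathbb E_\mu[f]$. The chain $s_1,\dots,s_n$ has kernel $P$ and $s_1\sim\mu$. The functions $F_1,\dots,F_n$ on $\mathcal X$ take values in the $d\times d$ complex Hermitian matrices and satisfy $\mathbb E_\mu[F_j]=0$. We write*

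$$S_F:=\sum_{j=1}^nF_j(s_j),\qquad\alpha:=\frac{1+\lambda}{1-\lambda}.$$

Let $\mathcal H:=L^2(\mu;\mathbb C^{d\times d})$, with inner product $\langle u,w\rangle:=\mathbb E_\mu[\operatorname{tr}[u^*w]]$ and norm $\|\cdot\|_\mu$. The constant function with value $I$ is denoted $\mathbf 1$, so $\|\mathbf 1\|_\mu^2=d$. The operators $P$ and $\Pi$ act on $\mathcal H$ entrywise. Thus $\Pi$ is the orthogonal projection onto the constant functions, it has finite rank, and $P\Pi=\Pi P=\Pi$. Summing over the real and imaginary parts of the entries shows that $\|P-\Pi\|\le\lambda$ on $\mathcal H$. Define

$$Q:=\Pi+\sqrt\lambda\,(I-\Pi),\qquad\text{so that}\qquad Q^2=\lambda I+(1-\lambda)\Pi.$$

For a bounded Hermitian-valued function $H$, define an operator on $\mathcal H$ by

$$T_Hu:=(Hu+uH)/2.$$

Left and right multiplication by $H$ are commuting self-adjoint operators, so $T_H$ is self-adjoint and $e^{T_H}u=e^{H/2}ue^{H/2}$. If $aI\preceq H\preceq bI$ pointwise, then both multiplications, and hence $T_H$, lie between $aI$ and $bI$. If $\mathbb E_\mu[H]=0$, then $T_H$ maps constants to mean-zero functions, that is, $\Pi T_H\Pi=0$.

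Besides basic spectral theory, we use two textbook results.

**Lemma 2.2** (Hadamard's three-lines theorem, [Rud87, Theorem 12.8])**.** *Let $g$ be entire and bounded on $0\le\operatorname{Re}z\le1$. If $|g|\le M_0$ on $\operatorname{Re}z=0$ and $|g|\le M_1$ on $\operatorname{Re}z=1$, then $|g(x)|\le M_0^{1-x}M_1^x$ for $x\in[0,1]$.*

**Lemma 2.3** (Fredholm alternative, see [Rud91, Theorem 4.25])**.** *On a Hilbert space, the sum of an invertible bounded operator and a bounded finite-rank operator is either invertible or has a nonzero kernel.*

When $\mathcal X$ is finite, as for expander walks, $\mathcal H$ is finite-dimensional and Lemma 2.3 is trivial.

## 3 Shared reduction to one-step norms

We first pass from the exponential of a sum to a product of exponentials. The summands may be arbitrarily dependent in this step.

**Lemma 3.1** (Three-lines bound)**.** *Let $X_1,\dots,X_N$ be bounded random Hermitian matrices. Put $S:=\sum_kX_k$ and $W(z):=\prod_ke^{zX_k/2}$. Then*

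$$\mathbb E[\operatorname{tr}[e^S]]\le\sup_{y\in\mathbb R}\mathbb E[\|W(1+iy)\|_2^2].$$

*Proof.* Call the left side $Z$ and the right side $K$. Both are positive and finite. Define

$$g(z):=\mathbb E[\operatorname{tr}[e^Se^{-zS/2}W(z)]].$$

Since the $X_k$ are bounded and Hermitian, $g$ is entire and bounded on $0\le\operatorname{Re}z\le1$. From $W(0)=I$ and $W'(0)=S/2$ we get $g(0)=Z$ and $g'(0)=0$.

If $\operatorname{Re}z=0$, then $e^{-zS/2}W(z)$ is unitary, so $|g(z)|\le Z$. If $\operatorname{Re}z=1$, then $\|e^Se^{-zS/2}\|_2^2=\operatorname{tr}[e^S]$, so $|g(z)|\le\sqrt{ZK}$ by Cauchy–Schwarz. Lemma 2.2 gives

$$\operatorname{Re}g(x)\le Z\,(K/Z)^{x/2}\qquad(0\le x\le1),$$

with equality at $x=0$. Comparing right derivatives at $0$ gives $0\le\log(K/Z)$. ∎

For a Markov chain, the product can be bounded one factor at a time.

**Lemma 3.2** (Trace-MGF bound)**.** *Under Definition 2.1, any bounded Hermitian-valued functions $H_1,\dots,H_n$ satisfy*

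$$\mathbb E\Big[\operatorname{tr}\Big[\exp\Big(\sum_{j=1}^nH_j(s_j)\Big)\Big]\Big]\le d\prod_{j=1}^n\|Qe^{T_{H_j}}Q\|.$$

*Proof.* Let $C:=\Pi+(P-\Pi)/\lambda$, or $C:=\Pi$ if $\lambda=0$. Considering constants and mean-zero functions separately, we see that $P=QCQ$ and $\|C\|\le1$. For bounded matrix-valued functions $A_j$, put $\Phi_ju:=A_juA_j^*$. Then

$$\begin{aligned}\mathbb E\Big[\Big\|\prod_{j=1}^nA_j(s_j)\Big\|_2^2\Big]&=\langle\mathbf 1,\Phi_1P\Phi_2\cdots P\Phi_n\mathbf 1\rangle\\&=\langle\mathbf 1,(Q\Phi_1Q)C(Q\Phi_2Q)\cdots C(Q\Phi_nQ)\mathbf 1\rangle\\&\le d\prod_{j=1}^n\|Q\Phi_jQ\|,\end{aligned}\tag{1}$$

where the first step integrates out $s_n,\dots,s_1$ in turn by the Markov property, the second uses $P=QCQ$ and $Q\mathbf 1=\mathbf 1$, and the third uses $\|C\|\le1$ and $\|\mathbf 1\|_\mu^2=d$.

Now take $A_j:=e^{(1+iy)H_j/2}$ and write $T_j:=T_{H_j}$. Then

$$\Phi_j=e^{T_j/2}U_je^{T_j/2},\qquad U_ju:=e^{iyH_j/2}ue^{-iyH_j/2}.\tag{2}$$

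Since $U_j$ is unitary, $\|Q\Phi_jQ\|\le\|e^{T_j/2}Q\|^2=\|Qe^{T_j}Q\|$ for every $y$. Lemma 3.1 completes the proof. ∎

## 4 Hoeffding bound

Section 4.1 deduces the main theorem from a bound on the one-step norm. Section 4.2 proves that bound.

### 4.1 Tail bound

**Theorem 4.1** (Hoeffding bound, formal version of Theorem 1.1)**.** *Under Definition 2.1, let $a_jI\preceq F_j(x)\preceq b_jI$ for all $j$ and $x$, and put $\mathcal R:=\sum_j(b_j-a_j)^2$. Then for all $t\ge0$,*

$$\Pr[\lambda_{\max}(S_F)\ge t]\le d\exp\Big(-\frac{2t^2}{\alpha\mathcal R}\Big).$$

*Proof.* For every $\theta\ge0$,

$$\begin{aligned}\Pr[\lambda_{\max}(S_F)\ge t]&\le e^{-\theta t}\,\mathbb E[\operatorname{tr}[e^{\theta S_F}]]\\&\le de^{-\theta t}\prod_{j=1}^n\|Qe^{T_{\theta F_j}}Q\|\\&\le d\exp(-\theta t+\alpha\theta^2\mathcal R/8),\end{aligned}\tag{3}$$

where the first step is Markov's inequality, the second is Lemma 3.2, and the third is Lemma 4.2 below with the interval $[\theta a_j,\theta b_j]$. If $\mathcal R>0$, take $\theta=4t/(\alpha\mathcal R)$. If $\mathcal R=0$, let $\theta\to\infty$. ∎

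### 4.2 One-step estimate

We run the usual proof of Hoeffding's lemma on a measure built from a top eigenvector. That measure need not have mean zero, but the eigenvalue equation controls its mean.

**Lemma 4.2** (One-step Hoeffding estimate)**.** *Let $T$ be a self-adjoint operator on $\mathcal H$ with $aI\preceq T\preceq bI$ and $\Pi T\Pi=0$. Put $c:=b-a$. Then*

$$\rho:=\|Qe^TQ\|\le e^{\alpha c^2/8}.\tag{4}$$

*Proof.* Since $\Pi T\Pi=0$, we have $a\le0$, so $b\le c$. Also $\lambda=\frac{1-1/\alpha}{1+1/\alpha}\le e^{-2/\alpha}$. Together with $(\alpha c-4)^2\ge0$, these give

$$\lambda e^b\le e^{c-2/\alpha}\le e^{\alpha c^2/8}.\tag{5}$$

We may therefore assume $\rho>\lambda e^b$. Then $B:=\rho I-\lambda e^T$ is positive and invertible.

The number $\rho$ lies in the spectrum of the positive operator $Qe^TQ$. It also lies in that of $Q^2e^T$, since $XY$ and $YX$ have the same nonzero spectrum. Lemma 2.3, applied to $\rho I-Q^2e^T=B-(1-\lambda)\Pi e^T$, gives $u\ne0$ with

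$$Q^2e^Tu=\rho u.\tag{6}$$

Put $m:=Bu=(1-\lambda)\Pi e^Tu$. By the spectral theorem and the positivity of $B$, there is a nonzero finite positive measure $\nu$ on $[a,b]$ such that, for all real $r$,

$$M(r):=\langle m,e^{rT}u\rangle=\langle u,(\rho I-\lambda e^T)e^{rT}u\rangle=\int e^{rx}\,d\nu(x).$$

Let $\psi:=\log M$. Then $\psi''(r)$ is the variance of the probability measure $e^{rx}d\nu(x)/M(r)$ on $[a,b]$, so $\psi''\le c^2/4$.

The function $m$ is constant, so $Tm$ has mean zero. Hence $Q^2m=m$ and $Q^2Tm=\lambda Tm$. Taking the inner product of Eq. (6) with $m$ and with $Tm$ gives $M(1)=\rho M(0)$ and $\lambda M'(1)=\rho M'(0)$. In terms of $\psi$,

$$\log\rho=\psi(1)-\psi(0),\qquad\psi'(0)=\lambda\psi'(1).\tag{7}$$

Since $\psi'(1)\le\psi'(0)+c^2/4$, the second identity gives $\psi'(0)\le\frac{\lambda}{1-\lambda}\cdot\frac{c^2}4$. The first identity and Taylor's theorem now give

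$$\log\rho\le\psi'(0)+\frac{c^2}8\le\Big(\frac{2\lambda}{1-\lambda}+1\Big)\frac{c^2}8=\frac{\alpha c^2}8.\qquad∎$$

This completes the proof of Theorem 1.1.

## 5 Bernstein bound

Section 5.1 proves Theorem 1.2 from an operator estimate and a scalar estimate, which are established in Sections 5.2 and 5.3. For $b>0$ with $\lambda e^b<1$, we write

$$h(b):=e^b-1-b+\frac{\lambda(e^b-1)^2}{1-\lambda e^b},\qquad\beta:=\frac{1+4\lambda+\lambda^2}{3(1-\lambda^2)}=\frac\alpha2-\frac1{6\alpha}.$$

### 5.1 Tail bound

Multiplication by a constant matrix commutes with $Q$. This lets us subtract each second moment as a matrix and take a norm only after summing.

**Theorem 5.1** (Bernstein bound, formal version of Theorem 1.2)**.** *Under Definition 2.1, let $\|F_j(x)\|\le\mathcal M$ for all $j$ and $x$, where $\mathcal M>0$. Put $v:=\|\sum_j\mathbb E_\mu[F_j^2]\|$. If $\theta>0$ and $\lambda e^{\theta\mathcal M}<1$, then*

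$$\mathbb E[\operatorname{tr}[e^{\theta S_F}]]\le d\exp\big(v\,h(\theta\mathcal M)/\mathcal M^2\big).\tag{8}$$

*Moreover, for all $t\ge0$,*

$$\Pr[\lambda_{\max}(S_F)\ge t]\le d\exp\Big(-\frac{t^2/2}{\alpha v+\beta\mathcal Mt}\Big).$$

*Proof.* Put

$$b:=\theta\mathcal M,\qquad D_j:=\frac{h(b)}{\mathcal M^2}\mathbb E_\mu[F_j^2],\qquad T_j:=T_{\theta F_j},\qquad\Delta_j:=T_{D_j}.$$

Since $D_j$ is a constant positive semidefinite matrix, $\Delta_j$ is positive semidefinite and commutes with $\Pi$. Hence $\Pi\Delta_j\Pi\preceq\Delta_j$. For constant $m$, convexity of the squared norm gives

$$\frac{h(b)}{b^2}\|T_jm\|_\mu^2\le\frac{h(b)}{2\mathcal M^2}\big(\|F_jm\|_\mu^2+\|mF_j\|_\mu^2\big)=\langle m,\Delta_jm\rangle.$$

Lemma 5.3 therefore yields $Qe^{T_j}Q\preceq I+\Delta_j\preceq e^{\Delta_j}$. Equivalently, $L_j:=e^{T_j/2}Qe^{-\Delta_j/2}$ has norm at most one.

Apply Lemma 3.1 to the $3n$ matrices obtained by listing $-D_j/2,\ \theta F_j(s_j),\ -D_j/2$ for $j=1,\dots,n$. At $z=1+iy$ we have $W(z)=\prod_jA_j(s_j)$, where

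$$A_j:=e^{-zD_j/4}e^{z\theta F_j/2}e^{-zD_j/4}.$$

Let $U_j$ be as in Eq. (2) with $H_j=\theta F_j$, and let $V_ju:=e^{-iyD_j/4}ue^{iyD_j/4}$. The map $\Phi_ju=A_juA_j^*$ factors as

$$\Phi_j=V_je^{-\Delta_j/2}\,e^{T_j/2}U_je^{T_j/2}\,e^{-\Delta_j/2}V_j.$$

Both $\Delta_j$ and the unitary $V_j$ commute with $Q$. Hence $Q\Phi_jQ=V_jL_j^*U_jL_jV_j$ has norm at most one. By Eq. (1) and Lemma 3.1,

$$\mathbb E\Big[\operatorname{tr}\Big[\exp\Big(\theta S_F-\sum_jD_j\Big)\Big]\Big]\le d.$$

Eq. (8) follows, because $\sum_jD_j\preceq(v\,h(b)/\mathcal M^2)I$ and eigenvalues are monotone in the Loewner order.

The tail bound is trivial if $t=0$. It is also trivial if $v=0$, since then $S_F=0$ almost surely. Otherwise take $\theta:=t/(\alpha v+\beta\mathcal Mt)$, so that $0<\theta\mathcal M<1/\beta$. Markov's inequality, Eq. (8), and Lemma 5.4 give

$$\Pr[\lambda_{\max}(S_F)\ge t]\le d\exp\Big(-\theta t+\frac{\alpha v\theta^2}{2(1-\beta\mathcal M\theta)}\Big)=de^{-\theta t/2}.\qquad∎$$

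**Remark 5.2** (Comparison with Song's Bernstein bounds)**.** Theorems 1.2 and 5.1 of [Son26] have $\sigma^2\ge w:=\sum_j\|\mathbb E_\mu[F_j^2]\|$ in place of $v$. They follow from Theorem 5.1 because $w\ge v$.

Theorem 1.3 of [Son26] has denominator $pv+\alpha\lambda^2qw+C_p(\lambda)\mathcal Mt$, where $1/p+1/q=1$ and $C_p(\lambda)\ge\beta$. It follows as well, since

$$pv+\alpha\lambda^2qw\ge(1+\lambda\sqrt\alpha)^2v\ge\alpha v.$$

Here the first step uses $w\ge v$ and Cauchy–Schwarz, and the second uses $(1-\lambda)\sqrt\alpha=\sqrt{1-\lambda^2}\le1$. We make no comparison with the two-parameter infimum in [Son26, Theorem 6.1].

### 5.2 One-step estimate

**Lemma 5.3** (One-step Bernstein estimate)**.** *Let $T$ be a self-adjoint operator on $\mathcal H$ with $\Pi T\Pi=0$ and $\|T\|\le b$, where $b>0$ and $\lambda e^b<1$. Then*

$$Qe^TQ\preceq I+\frac{h(b)}{b^2}\,\Pi T^2\Pi.$$

*Proof.* For $|x|\le b$, the exponential series gives

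$$e^x\le1+x+(e^b-1-b)x^2/b^2,\qquad|e^x-1|\le(e^b-1)|x|/b.$$

Write $u\in\mathcal H$ as $m+w$ with $m:=\Pi u$, and put $\tau:=\|Tm\|_\mu/b$. Then

$$\begin{aligned}\langle u,Qe^TQu\rangle&=\langle m,e^Tm\rangle+2\sqrt\lambda\operatorname{Re}\langle w,(e^T-I)m\rangle+\lambda\langle w,e^Tw\rangle\\&\le\|m\|_\mu^2+(e^b-1-b)\tau^2+2\sqrt\lambda(e^b-1)\tau\|w\|_\mu+\lambda e^b\|w\|_\mu^2\\&\le\|u\|_\mu^2+h(b)\tau^2,\end{aligned}$$

where the first step uses $\langle w,m\rangle=0$, the second uses the two scalar bounds and $\langle m,Tm\rangle=0$, and the third applies $2xy\le x^2/\epsilon+\epsilon y^2$ with $y=\|w\|_\mu$ and $\epsilon=1-\lambda e^b$. ∎

### 5.3 Scalar estimate

**Lemma 5.4** (Rational bound on $h$)**.** *If $0<b<1/\beta$, then $\lambda e^b<1$ and $h(b)\le\dfrac{\alpha b^2}{2(1-\beta b)}$.*

*Proof.* Put $\delta:=1/(6\alpha)$, so that $\beta+\delta=\alpha/2$. Since $\beta\ge\alpha/3$, we have $b<18\delta<4\pi^2\delta$. Euler's partial fraction expansion and $\sum_kk^{-2}=\pi^2/6$ give

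$$\frac1{e^b-1}-\frac1b+\frac12=\sum_{k\ge1}\frac{2b}{4\pi^2k^2+b^2}\ge\sum_{k\ge1}\frac{2b}{4\pi^2k^2(1+\delta b)}=\frac b{12(1+\delta b)}.$$

Therefore

$$\frac{1-\lambda e^b}{(1-\lambda)(e^b-1)}=\frac1{e^b-1}+\frac12-\frac\alpha2\ge\frac1b-\frac\alpha2+\frac b{12(1+\delta b)}=\frac{1-\beta b}{b(1+\delta b)}>0.$$

This shows $\lambda e^b<1$. The left side equals $1/(h(b)+b)$, so

$$h(b)\le\frac{b(1+\delta b)}{1-\beta b}-b=\frac{\alpha b^2}{2(1-\beta b)}.\qquad∎$$

## Acknowledgments and AI disclosure

This paper, including its proofs, was produced by an AI model. Ideas taken from earlier work are credited in Remarks 1.3 and 1.4.
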